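# The scale of the sampling weights and consistent variable selection in survey data

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying all sampling weights by a constant leaves a pseudo-likelihood estimator unchanged, so weights are often normalized before a regression model is selected. In this paper, we show that the discarded constant can decide whether consistent selection is possible. We consider a canonical generalized linear model with an intercept and a fixed number of bounded covariates. We propose a BIC whose sample size $m$ is Kish's effective sample size, computed after adding one fictitious unit whose weight is the population size $N$ minus the sum of the weights. The penalty per variable is $\log m$ for a bounded response and $(\log m)^3$ otherwise. This criterion is consistent under every design, informative or not, that satisfies a variance bound relative to Poisson sampling and gives only a vanishing fraction of the units an inclusion probability of order $1/N$ or less. No moment condition is placed on the weights. For a bounded response, the criterion detects coefficients of the smallest order that the distribution of the inclusion probabilities allows, up to a logarithmic factor. We then consider rules that ignore either $N$ or the scale of the weights. Such a rule can be consistent for all fixed Poisson designs with positive inclusion probabilities if and only if the response is unbounded in both directions. In particular, none exists for logistic or Poisson regression.

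**Key Words:** Variable selection; Sampling weights; Effective sample size; BIC; Informative sampling; Selection consistency.

## 1 Introduction

Analysts of health and social surveys often need to decide which of several recorded factors are related to an outcome. Since units are sampled with unequal probabilities, the regression model is usually fitted with weights, and these can be very uneven. In the hypertension survey studied by Xu, Chen and Mantel (2013), the scaled weights range from 0.01 to 33.62. It is therefore useful to know how little needs to be assumed about the weights for the influential variables to be identified.

Xu et al. (2013) extended the Bayesian information criterion (BIC; Schwarz 1978) to this setting by means of a pseudo-likelihood, and proved selection consistency under joint model and design randomization. Design-based versions of BIC were given by Fabrizi and Lahiri (2013) and Lumley and Scott (2015), and a penalized method for longitudinal surveys by Dumitrescu, Qian and Rao (2021). The theory in these papers concerns designs under which weighted sums converge at the usual root-$n$ rate. In causal inference, Chen and Shpitser (2026) recently studied a BIC with normalized weights and a polynomial penalty.

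Our question starts from a detail of the first paper. Its weights are $k/\pi_i$, where $\pi_i$ is the inclusion probability. The constant $k$ is regarded as immaterial for pseudo-likelihood inference, and is set to $n/N$ for convenience. In BIC, however, $k$ fixes the exchange rate between fit and complexity. Is there a choice of $k$ that works however uneven the weights are? And does the absolute scale of the weights carry information for selection that no method can recover from their ratios?

We answer both questions for canonical generalized linear models with an intercept and finitely many bounded covariates. The first answer is $k=m/N$, where

$$
m=\frac{N^2}{\sum_{i\in d}w_i^2+\big(N-\sum_{i\in d}w_i\big)^2},\qquad w_i=1/\pi_i, \tag{1.1}
$$

and $d$ is the sample. With a logarithmic penalty in $m$, cubed for unbounded responses, the resulting BIC is consistent under a second-order condition on the design and a weak form of positivity. For bounded responses, its detection threshold is optimal up to a logarithmic factor for every distribution of the inclusion probabilities. The second answer is a dichotomy. Without the scale of the weights, or without $N$, consistency over all fixed Poisson designs with positive inclusion probabilities is attainable exactly when the response is unbounded on both sides. To our knowledge, neither the criterion nor the dichotomy has appeared before.

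Several ingredients have earlier sources. Bounding a weighted mean from both sides through a variable and its complement is a device from off-policy evaluation (Karampatziakis, Mineiro and Ramdas 2021; Waudby-Smith, Wu, Ramdas, Karampatziakis and Mineiro 2022). There it gives confidence intervals with unbounded weights for independent or sequential draws. Our inequality needs only a variance bound on the design. Unlike the exponential inequalities of Bertail and Clémençon (2016), it involves no unobserved weights. Our lower bound uses the modulus of continuity of Donoho and Liu (1991); see Mou, Ding, Wainwright and Bartlett (2023) for its use under poor overlap.

The impossibility proof is a category argument in the tradition of Dembo and Peres (1994), recently applied to conditional independence by Sutherland (2026). It excludes pointwise consistency, whereas arguments in the style of Bahadur and Savage (1956) exclude uniform consistency. The positive half of the dichotomy is related to the finding of Ma, Verchand, Berrett, Wang and Samworth (2024) that Gaussian tails identify a mean under selective missingness.

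The rest of the paper proceeds as follows. Section 2 describes the model and the designs, and Section 3 defines the criterion. Section 4 states the results on selection with and without the scale of the weights. Section 5 works out two examples, and Section 6 concludes. All proofs of the theorems are in the Appendix.

## 2 Joint inference and sampling designs

Let $\mu$ be a measure on the real line, not concentrated at one point, such that $b(\theta)=\log\int e^{\theta y}d\mu(y)$ is finite exactly on a nonempty open interval $\Theta$. The population values $Z_i=(Y_i,X_i)$, $i=1,\dots,N$, are independent copies of $Z=(Y,X)$. Given $X$, the response has $\mu$-density

$$
f(y;\theta)=\exp\{\theta y-b(\theta)\},\qquad \theta=X^T\beta. \tag{2.1}
$$

We call the response bounded, or bounded on one side, according to the support of $\mu$.

The covariate vector $X$ has coordinates $X_0=1,X_1,\dots,X_p$, with $p\ge1$ fixed, $|X_j|\le1$, and $\Sigma=E(XX^T)$ positive definite. A vector $\beta$ is *admissible* if $x^T\beta\in\Theta$ on the support of $X$. The admissible vectors form an open set, and $P_\beta$ denotes the law of $Z$.

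A model is a set $s\subseteq\{1,\dots,p\}$ of size $\tau(s)$, and it always includes the intercept. The true coefficient is $\beta^0$, the true model is $s_0=\{j\ge1:\beta^0_j\ne0\}$, and $\beta_{\min}=\min_{j\in s_0}|\beta_j^0|$. We set $\beta_{\min}=\infty$ when $s_0$ is empty.

Let $\mathcal F$ be generated by the population values and the design variables. The sample $d$ has size $n$ and inclusion indicators $I_i$, and $\pi_i=P(I_i=1\mid\mathcal F)$. The $\pi_i$ may depend on the responses in any way. Unconditional probabilities refer to the model and the design jointly. We use two conditions.

**(C1)** There is $K\ge1$ such that $\operatorname{Var}(\sum_i c_iI_i\mid\mathcal F)\le K\sum_i\pi_ic_i^2$ for all $c_1,\dots,c_N\ge0$.

**(C2)** For every $T>0$, $N^{-1}\sum_iP(\pi_i\le T/N)\to0$ as $N\to\infty$.

Condition (C1) holds with $K=1$ whenever the joint inclusion probabilities satisfy $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$. This includes Poisson and stratified simple random sampling. It also includes conditional Poisson, Sampford and pivotal sampling, whose indicators are negatively associated (Brändén and Jonasson 2012). If clusters are drawn by such a design and at most $K$ units are subsampled independently in each, (C1) follows from the Cauchy–Schwarz inequality within clusters.

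Condition (C2) holds, for example, whenever the $\pi_i$ have a fixed distribution on $(0,1]$.

## 3 Pseudo-likelihood-based selection with rescaled weights

### 3.1 The criterion

Put $u_i=w_i/N$ and

$$
\ell(\beta)=\sum_{i\in d}u_i\log f(y_i;x_i^T\beta),
$$

with $\ell(\beta)=-\infty$ if some $x_i^T\beta$ lies outside $\Theta$. Let $\hat\ell(s)$ be the supremum of $\ell$ over model $s$. The criterion of Xu et al. (2013) is

$$
\mathrm{BIC}_n(s)=-2n\hat\ell(s)+\tau(s)\log n. \tag{3.1}
$$

Kish's (1965) effective sample size is $(\sum_{i\in d} w_i)^2/\sum_{i\in d} w_i^2$. A group of units with tiny inclusion probabilities may be missed altogether, and it then leaves no trace in this formula. It does, however, leave the weights short of $N$. We therefore add a fictitious unit with the possibly negative weight $N-\sum_{i\in d}w_i$, and apply Kish's formula to the $n+1$ weights. The result is (1.1). Equivalently,

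$$
\frac1m=Q+\Delta^2,\qquad Q=\sum_{i\in d}u_i^2,\qquad \Delta=1-\sum_{i\in d}u_i .
$$

The Cauchy–Schwarz inequality gives $m\le n+1$. We define

$$
\mathrm{BIC}^*(s)=-2m\hat\ell(s)+\tau(s)L(m), \tag{3.2}
$$

where $L(m)=\log m$ if the response is bounded and $L(m)=(\log m)^3$ otherwise. The fictitious unit enters only through $m$ and does not affect the fitted coefficients.

Under stratified simple random sampling, $\Delta=0$ and $m$ is Kish's number. Under a fixed-size design with equal probabilities, $m=n$, so (3.2) coincides with (3.1) for a bounded response.

### 3.2 Implementation via penalized pseudo-likelihood

Criterion (3.2) can be minimized over all models. It can also be minimized over the supports of local maximizers of

$$
\ell(\beta)-\sum_{j=1}^p\phi_\lambda(|\beta_j|) \tag{3.3}
$$

as $\lambda$ varies. Here $\phi_\lambda$ is the SCAD penalty of Fan and Li (2001), which equals $\lambda x$ on $[0,\lambda]$ and is constant on $[3.7\lambda,\infty)$. These are the candidate models used by Xu et al. (2013), so only the final comparison changes. Below, $\hat s$ denotes a minimizer of (3.2) over any collection that contains $s_0$ with probability tending to one.

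## 4 Selection consistency

### 4.1 Selection with the scale of the weights

We first show that $m$ plays the part of a sample size in the classical tail bounds. For $\mathcal F$-measurable values $a_i$, write $\hat a=\sum_{i\in d}u_ia_i$ and $\bar a=N^{-1}\sum_ia_i$.

**Theorem 1** *Suppose that (C1) holds and $|a_i|\le1$ for all $i$. Then, for every $M>0$,*

$$
P\Big\{|\hat a-\bar a|>\sqrt{(1+16M)/m}\ \Big|\ \mathcal F\Big\}\le 12K/M .
$$

*If the indicators are negatively associated given $\mathcal F$, the right side may be replaced by $6e^{-M/10}$.*

The inclusion probabilities are unrestricted here, and some may be zero. The same is true of the next theorem, which says that a large observed $m$ protects the selection uniformly over designs.

**Theorem 2** *Let $B$ be a compact set of admissible vectors. There is a constant $C$, depending only on $\mu$, the law of $X$ and $B$, with the following property. Suppose that $\beta^0\in B$, that (C1) holds, and that $m_0\ge C$ satisfies*

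$$
L(m_0)/m_0\le \min(1,\beta_{\min}^2)/C .
$$

*Then, outside an event of probability at most $CK(\log m_0)^{-1/2}$, the inequality $m\ge m_0$ implies that*

*(a) $\mathrm{BIC}^*(s)>\mathrm{BIC}^*(s_0)$ for every $s\ne s_0$;*

*(b) for $\lambda=\{L(m)/m\}^{1/2}$, the function (3.3) has a local maximizer whose selected model is $s_0$.*

Part (b) concerns the existence of a local maximizer, and not the output of a particular algorithm.

It remains to determine how large $m$ is, and whether another rule could do better. Let $G_N$ be the average of the laws of $\pi_1,\dots,\pi_N$. For a distribution $G$ on $[0,1]$, define

$$
\omega_N(G)=\sup\Big\{\int h\,dG:\ 0\le h\le1,\ N\int\pi h(\pi)^2\,dG(\pi)\le1\Big\},
$$

and put $\omega_N=\omega_N(G_N)$. For equal probabilities $n/N$, we have $\omega_N=n^{-1/2}$. Let $e_j$ be the $j$th coordinate vector.

**Theorem 3** *Condition (C2) is equivalent to $\omega_N\to0$. Moreover, the following hold.*

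*(a) Suppose that (C1) holds with a fixed $K$ and that (C2) holds. Let $\beta^0$, which may vary with $N$, stay in a compact set of admissible vectors. If*

$$
\beta_{\min}^2\big/\{\omega_N^2L(\omega_N^{-2})\}\to\infty,
$$

*then $P(\hat s=s_0)\to1$. In particular, this holds for every fixed admissible $\beta^0$.*

*(b) Suppose that the response is bounded and $\beta_j^0=0$ for some $j\ge1$. There is $\delta>0$, depending only on the model and $\beta^0$, with the following property. For every $N$, every $G$ and every $0<t\le\delta\omega_N(G)$, there are two Poisson designs with $G_N=G$, one under $\beta^0$ and one under $\beta^0+te_j$, such that any selection rule errs with probability at least $3/8$ under one of them. This is so even if the rule knows $N$ and $(x_i,\pi_i)$ for all population units.*

For a bounded response, the two thresholds differ by the factor $\{\log\omega_N^{-2}\}^{1/2}$. This is the factor $(\log n)^{1/2}$ familiar from the ordinary BIC. Criterion (3.2) achieves it without knowing $G_N$. Part (b) also shows that, for bounded responses, (C2) cannot be weakened as a condition on $G_N$.

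### 4.2 Selection without the scale of the weights

Criterion (3.2) compares $\sum_{i\in d}w_i$ with $N$. We now ask whether some other rule can avoid this comparison.

A *fixed Poisson design* is a Borel function $\pi(z,u)$ with values in $(0,1]$, not depending on $N$. It sets $\pi_i=\pi(Z_i,U_i)$, where the $U_i$ are independent uniform design variables on $[0,1]$, independent of the $Z_i$. Units are then included independently with these probabilities. Such a design satisfies (C1) and (C2).

A *rule* is a possibly randomized function of $N$ and the unlabelled list $\{(y_i,x_i,\pi_i):i\in d\}$. It is *universally consistent* if it selects $s_0$ with probability tending to one for every admissible $\beta^0$ and every fixed Poisson design. By Theorem 3, criterion (3.2) is universally consistent.

A rule is *scale-blind* if it has at least one of the following properties:

(i) it does not use $N$;

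(ii) it uses the $\pi_i$ only through their ratios.

This covers any method that sees only weights normalized to sum to $n$ or $N$. It also covers the criterion based on Kish's number, sandwich-based Wald tests, the design-based BIC of Lumley and Scott (2015), and cross-validation with normalized weights.

If the response is unbounded on both sides, there is a probability density $f^*$ with respect to $\mu$ such that

$$
\int e^{\lambda y}f^*(y)\,d\mu(y)=\infty\qquad\text{for all }\lambda\ne0. \tag{4.1}
$$

For instance, on each interval $J_k=[k,k+1)$ with integer $k$ and $\mu(J_k)>0$, take $f^*$ proportional to $1/\{(1+k^2)\mu(J_k)\}$. Define

$$
\Phi(\beta)=\frac{\sum_{i\in d}w_i\,f^*(y_i)/f(y_i;x_i^T\beta)}{\sum_{i\in d}w_i},
$$

with $\Phi(\beta)=\infty$ if some $x_i^T\beta$ lies outside $\Theta$.

**Theorem 4** *Under model (2.1), a universally consistent scale-blind rule exists if and only if the response is unbounded both above and below. More precisely, the following hold.*

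*(a) Suppose that the response is bounded on at least one side, and let $\beta^0=(\theta_0,0,\dots,0)^T$ with $\theta_0\in\Theta$. Consider a scale-blind rule that selects $X_1$ with probability tending to one for every admissible $\beta$ with $\beta_1\ne0$ and every fixed Poisson design. Then every fixed Poisson design can be altered, on a set of $(z,u)$ of arbitrarily small probability, into a fixed Poisson design for which*

$$
\limsup_{N\to\infty}P_{\beta^0}(\text{the rule selects }X_1)=1 .
$$

*(b) Suppose that the response is unbounded on both sides. Then the rule that selects a smallest model containing some $\beta$ with $\Phi(\beta)\le2$ is scale-blind and universally consistent.*

Thus the scale is indispensable for logistic, binomial and Poisson regression, but not for normal regression with known variance. If the normal variance is unknown, the scale is again indispensable, as shown at the end of Section A.4. The rule in (b) relies on the extreme tails of the model and serves only to mark the boundary.

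## 5 Examples

We illustrate the two terms of $1/m$ with a logistic model in which $p=1$. Let $X_1$ and $Y'=2Y-1$ be independent symmetric signs, so that $s_0$ is empty, and put $V=X_1Y'$. Both designs below are fixed Poisson designs, so (3.2) is consistent for them.

The quantity $\Lambda=2\{\hat\ell(\{1\})-\hat\ell(\emptyset)\}$ is the likelihood ratio statistic for independence in the weighted $2\times2$ table. The cell totals tend to $1/4$, so Taylor expansion gives

$$
\Lambda=\{1+o_p(1)\}\{\hat V-\hat X_1\hat Y'/(1-\Delta)\}^2 . \tag{5.1}
$$

A BIC with sample size $n'$ selects $X_1$ when $n'\Lambda>\log n'$.

### 5.1 Example 1: Uniformly distributed inclusion probabilities

Let $\pi_i=U_i$, a non-informative design, and put $T=N^{1/2}(\log N)^{1/4}$. The expected number of sampled units with $w_i>T$ is $N/(2T^2)\to0$.

For each of the three signs $a=V,X_1,Y'$, the sum $\sum_iI_iw_ia_i1(w_i\le T)$ has mean zero and variance $N\log T\sim\frac12N\log N$. Its terms are bounded by $T=o\{(N\log N)^{1/2}\}$. By Lindeberg's theorem, $(2N/\log N)^{1/2}\hat a$ is asymptotically standard normal.

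Since $n/N\to1/2$, equation (5.1) shows that $n\Lambda/\log n$ converges in law to $\chi_1^2/4$. Hence (3.1) selects the irrelevant variable with probability tending to $P(\chi_1^2>4)\approx0.046$. This design lies outside the root-$n$ setting for which (3.1) was developed.

### 5.2 Example 2: A group that the sample misses

Let $\pi_i=1$ if $V_i=1$, and $\pi_i=\exp(-1/U_i)$ otherwise. Put $T=N(\log N)^{-3/2}$. The expected number of sampled units with $w_i>T$ is at most $N/\{2T(\log T)^2\}\to0$. Yet such units form an expected fraction $1/(2\log T)$ of the population, and all of them have $V_i=-1$.

For the remaining units,

$$
N^{-1}E\{w\,1(w\le T)\}=O\big[T/\{N(\log T)^2\}\big]=O\{(\log N)^{-7/2}\}.
$$

It follows that $Q=O_p\{(\log N)^{-7/2}\}$. Up to errors $O_p\{(\log N)^{-7/4}\}$, both $\Delta$ and $\hat V$ equal $1/(2\log T)$, while $\hat X_1$ and $\hat Y'$ vanish. Therefore $\Lambda=\{1+o_p(1)\}/(2\log N)^2$.

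Kish's number $n_K=(1-\Delta)^2/Q$ satisfies $(\log n_K)/n_K=o_p(\Lambda)$. A BIC based on it selects the irrelevant variable with probability tending to one. With the fictitious unit included, $m=\{1+o_p(1)\}(2\log N)^2$ and $m\Lambda\to1$ in probability, which is eventually below the penalty $\log m$.

## 6 Concluding remarks

We have shown that the difference between $N$ and the sum of the design weights is information that normalization destroys. Under (C1) and (C2), this one number is enough to make a pseudo-likelihood-based BIC consistent. For responses bounded on at least one side, no rule deprived of it is universally consistent. When normalized weights are released, it is therefore useful to report the original total as well.

The proofs of Theorems 2 and 3(a) use the conditional law of $Y$ only through the residual $\varepsilon=Y-b'(X^T\beta^0)$. They need $E(X\varepsilon)=0$ and an exponential moment for $\varepsilon$, or a bound on $\varepsilon$ when $L(m)=\log m$. They therefore also cover unknown dispersion and mis-specified models, with $s_0$ the support of the best-fitting population coefficient.

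The results have limits. They concern exact design weights, fixed $p$ and bounded covariates. The constants and the exponent 3 in $L$ have not been optimized, and optimality is proved only for bounded responses. Some restriction such as (C1) is also needed. In the model of Section 5, tossing a coin to sample either all units with $V=1$ or all units with $V=-1$ gives $m$ of order $N$ and a perfect spurious association.

## Appendix

### A.1 Proof of Theorem 1

Condition on $\mathcal F$, and set $u_i=\infty$ when $\pi_i=0$. Let $\eta=4K/M$, or $\eta=2e^{-M/10}$ under negative association. If $0\le c_i\le1$ and $\sum_i\pi_ic_i^2\le M$, then

$$
P\Big\{\Big|\sum_i(I_i-\pi_i)c_i\Big|>M/2\Big\}\le\eta. \tag{A.1}
$$

In the first case, this is Chebyshev's inequality. In the second, the moment generating function is at most that for independent indicators (Joag-Dev and Proschan 1983), and Bernstein's inequality gives the bound $2e^{-3M/28}$.

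We first prove the one-sided bound

$$
\hat a-\bar a\le2\sqrt{MQ}\qquad\text{when } 0\le a_i\le1. \tag{A.2}
$$

We show that it holds outside two events of probability at most $\eta$ each, one of which does not depend on $a$.

Suppose that $\sum_i\pi_i\le M$. Then (A.1) with $c_i=1$ gives $n\le3M/2$ with probability at least $1-\eta$. On that event, $\hat a\le\sqrt{nQ}\le2\sqrt{MQ}$.

Otherwise, by continuity there is $T>0$ such that $c_i=\min(u_i/T,1)$ satisfies $\sum_i\pi_ic_i^2=M$. Apply (A.1) to the coefficients $c_i^2$. With probability at least $1-\eta$,

$$
M/2\le\sum_iI_ic_i^2\le3M/2 .
$$

On this event, $Q\ge T^2M/2$, and at most $3M/2$ sampled units have $u_i>T$. Next apply (A.1) to the coefficients $c_ia_i$. Since $u_i\le Tc_i+u_i1(u_i>T)$ and $\pi_iTc_i\le1/N$, outside one further event of probability at most $\eta$ we have

$$
\hat a-\bar a\le T\sum_i(I_i-\pi_i)c_ia_i+\sum_{i\in d,\ u_i>T}u_i\le \frac{TM}2+\sqrt{\frac{3MQ}2}\le\sqrt{\frac{MQ}2}+\sqrt{\frac{3MQ}2}.
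$$

This proves (A.2).

For $|a_i|\le1$, apply (A.2) to $(1+a_i)/2$ and to $(1-a_i)/2$. With probability at least $1-3\eta$,

$$
|\hat a-\bar a|\le\Delta+4\sqrt{MQ}\le\sqrt{1+16M}\,\sqrt{\Delta^2+Q}. \qquad\square
$$

### A.2 Proof of Theorem 2

Let $a_i=a(Z_i)$ with $|a|\le1$, and let $M\ge1$. Chebyshev's inequality gives $|\bar a-Ea|\le\sqrt{M/N}$ with probability at least $1-1/M$. Since $m\le2N$, Theorem 1 yields

$$
P\big\{|\hat a-Ea|>6\sqrt{M/m}\big\}\le13K/M. \tag{A.3}
$$

Below, $C_1,C_2,\dots$ depend only on $\mu$, the law of $X$ and $B$. The values $x^T\beta$, for $\beta\in B$ and $x$ in the support of $X$, form a compact subset of $\Theta$. Choose $r\in(0,1]$ such that its closed $r$-neighbourhood lies in $\Theta$, and let $b_0>0$ be the minimum of $b''$ on that neighbourhood. Let $\kappa$ be the smallest eigenvalue of $\Sigma$, and put $\gamma=b_0\kappa/4$.

The residual $\varepsilon=Y-b'(X^T\beta^0)$ satisfies $E(X\varepsilon)=0$ and $Ee^{r|\varepsilon|}\le C_1$. Define

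$$
g=\nabla\ell(\beta^0)=\sum_{i\in d}u_ix_i\varepsilon_i,\qquad \hat\Sigma=\sum_{i\in d}u_ix_ix_i^T .
$$

*Step 1: the score.* We claim that, outside an event of probability at most $C_2K/M$, the inequality $m\ge\max(M,e)$ implies

$$
\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|\le6\sqrt{M/m},\qquad m\|g\|^2\le C_3M\,H(m). \tag{A.4}
$$

Here $H(m)=1$ for a bounded response and $H(m)=(\log m)^{5/2}$ otherwise.

The first bound follows from (A.3), and so does the second for a bounded response. In general, let $\psi=X_j\varepsilon$, and let $\psi_k$ be $\psi$ clipped to $[-2^k,2^k]$. Apply (A.3) to $\psi_k/2^k$ with $2^{k/2}M$ in place of $M$, and sum the probabilities over $k\ge0$. Outside an event of probability at most $45K/M$,

$$
|\hat\psi_k-E\psi_k|\le6\cdot2^{5k/4}\sqrt{M/m}\qquad\text{for all }k\ge0 .
$$

Also $|\psi-\psi_k|\le r^{-1}\exp\{r(|\varepsilon|-2^k)\}$. By Markov's inequality, $\sum_{i\in d}u_ie^{r|\varepsilon_i|}\le C_1M$ with probability at least $1-1/M$.

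Take the least $k\ge0$ with $r2^k\ge\log m$, so that $2^k\le2r^{-1}\log m$. Since $E\psi=0$,

$$
|\hat\psi|\le6(2r^{-1}\log m)^{5/4}\sqrt{M/m}+r^{-1}C_1(M+1)/m .
$$

As $1\le M\le m$, this proves (A.4).

*Step 2: the pseudo-likelihood.* Take $M=\delta(\log m_0)^{1/2}$, where we first fix a small $\delta>0$ and then take $C$ large. Then $1\le M\le m_0$. On the event of Step 1, the inequality $m\ge m_0$ implies that the eigenvalues of $\hat\Sigma$ are at least $\kappa/2$, that $\sum_{i\in d}u_i=\hat\Sigma_{00}\le2$, and that

$$
m\|g\|^2\le C_3\delta L(m)\le\gamma L(m)/4. \tag{A.5}
$$

Let $\rho=\min\{\beta_{\min},\,r(p+1)^{-1/2}\}$. The function $L(m)/m$ decreases for $m\ge e^3$. For large $C$, the condition on $m_0$ therefore gives $pL(m)<m\gamma\rho^2$. With (A.5), this yields $\|g\|\le\gamma\rho/2$.

For $\|v\|\le\rho$ we have $|x_i^Tv|\le r$, and Taylor's formula gives

$$
\ell(\beta^0+v)-\ell(\beta^0)\le\|g\|\|v\|-\gamma\|v\|^2. \tag{A.6}
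$$

The right side is at most $-\gamma\rho^2/2$ when $\|v\|=\rho$. By concavity of $\ell$, the left side is at most $-\gamma\rho^2/2$ whenever $\|v\|\ge\rho$. Consequently, it is at most $\|g\|^2/(4\gamma)$ for all $v$.

*Step 3: comparison of models.* Note that $\hat\ell(s_0)\ge\ell(\beta^0)$. If $s$ strictly contains $s_0$, then

$$
\mathrm{BIC}^*(s)-\mathrm{BIC}^*(s_0)\ge L(m)-m\|g\|^2/(2\gamma)>0 .
$$

If $s$ omits a variable of $s_0$, every vector in model $s$ is at distance at least $\rho$ from $\beta^0$. Hence

$$
\mathrm{BIC}^*(s)-\mathrm{BIC}^*(s_0)\ge m\gamma\rho^2-pL(m)>0 .
$$

This proves (a).

For (b), Step 2 shows that $\ell$ has a maximizer $\tilde\beta$ over model $s_0$, and (A.6) gives $\|\tilde\beta-\beta^0\|\le\|g\|/\gamma\le\rho/2$. Since $\sum_{i\in d}u_i\le2$, it follows that $\|\nabla\ell(\tilde\beta)\|\le C_4\|g\|$. By (A.5), this is less than $\lambda$ for small $\delta$. For large $C$, we also have $|\tilde\beta_j|\ge\beta_{\min}/2>3.7\lambda$ for $j\in s_0$.

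The gradient of $\ell$ at $\tilde\beta$ vanishes in the intercept and in the coordinates of $s_0$. By concavity, a small displacement $v$ raises $\ell$ by at most $\lambda\sum_{j\ge1,\,j\notin s_0}|v_j|$. It raises the penalty by exactly that amount. Thus $\tilde\beta$ is a local maximizer of (3.3). $\square$

### A.3 Proof of Theorem 3

For $T\ge1$, the function $h=T^{-1/2}1(\pi\le T/N)$ is feasible in the definition of $\omega_N$. For an arbitrary feasible $h$, apply the Cauchy–Schwarz inequality on $\{\pi>T/N\}$. These two observations give

$$
T^{-1/2}G_N[0,T/N]\le\omega_N\le G_N[0,T/N]+T^{-1/2},
$$

which proves the equivalence.

*Part (a).* Suppose that $\omega_N<1$. Then $N\int\pi\,dG_N>1$, so there is $T>0$ for which $h(\pi)=\min\{1/(N\pi T),1\}$, with $h(0)=1$, satisfies $N\int\pi h^2dG_N=1$. Since $N\pi Th^2\le h$, we obtain $T\le\int h\,dG_N\le\omega_N$.

Define

$$
c_i=(u_i/T)1(u_i\le T),\qquad A=N^{-1}\#\{i:u_i>T\},\qquad W=\sum_{i\in d}u_i1(u_i>T),
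$$

with $c_i=0$ when $\pi_i=0$. Both $A$ and $W$ have expectation at most $\omega_N$. Both $\sum_i\pi_ic_i^2$ and $\sum_iI_ic_i^2$ have expectation at most 1.

Fix $M\ge1$. By Markov's inequality and (A.1), the following hold with probability at least $1-8K/M$:

$$
\max(A,W)\le M\omega_N,\qquad\sum_iI_ic_i^2\le M,\qquad\Big|\sum_i(I_i-\pi_i)c_i\Big|\le M/2 .
$$

Now $\Delta=A-W-T\sum_i(I_i-\pi_i)c_i$, and on this event $\sqrt Q\le T\sqrt M+W$. Hence $m^{-1/2}\le|\Delta|+\sqrt Q\le4M\omega_N$.

Put $m_0=(4M\omega_N)^{-2}$. Then $m_0\to\infty$, and for large $N$,

$$
L(m_0)/m_0\le16M^2\omega_N^2L(\omega_N^{-2})=o\{\min(1,\beta_{\min}^2)\}.
$$

Theorem 2 gives $\limsup P(\hat s\ne s_0)\le8K/M$, and $M$ is arbitrary.

*Part (b).* Let $R=dP_{\beta^0+te_j}/dP_{\beta^0}$. As $Y$ and $X$ are bounded, $|R-1|\le C_5t$ for $t\le1$. Choose a feasible $h$ with $\bar h=\int h\,dG\ge\omega_N(G)/2$.

Under $\beta^0$, let the pairs $(Z_i,\pi_i)$ be independent with law $P_{\beta^0}\otimes G$. Under the alternative, let them be independent with density

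$$
1+\{h(\pi)/\bar h\}\{R(z)-1\}
$$

relative to that law. This density is nonnegative when $2C_5\delta\le1$, and its marginals are $P_{\beta^0+te_j}$ and $G$. Use Poisson sampling in both cases.

Under $\beta^0$, the variable $R-1$ has conditional mean zero given $X$. The likelihood ratio for the observation $(X_i,\pi_i,I_i,I_iY_i)$ is therefore

$$
1+I_i\{h(\pi_i)/\bar h\}\{R(Z_i)-1\}.
$$

The corresponding chi-squared divergence is at most $(C_5t/\bar h)^2\int\pi h^2dG\le4C_5^2\delta^2/N$. For $N$ independent units, it is at most $\exp(4C_5^2\delta^2)-1$, which is at most $1/4$ for small $\delta$. The total variation distance is then at most $1/4$, so the two error probabilities sum to at least $3/4$. $\square$

### A.4 Proof of Theorem 4

*Part (a).* We first show that, for every $\alpha\in(0,1)$, there is an admissible $\beta^1$ with $\beta_1^1\ne0$ such that

$$
q(z):=(1-\alpha)\frac{dP_{\beta^1}}{dP_{\beta^0}}(z)\le1. \tag{A.7}
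$$

If $Y\ge y_0$, take $\beta^1=(\theta_0-t,t,0,\dots,0)^T$ with small $t>0$. The log-likelihood ratio is

$$
t(x_1-1)y-b\{\theta_0+t(x_1-1)\}+b(\theta_0)\le2t|y_0|+O(t),
$$

uniformly in $z$, and (A.7) follows. If $Y\le y_0$, use $\beta^1=(\theta_0+t,t,0,\dots,0)^T$ in the same way.

Let $\Pi$ be the set of fixed Poisson designs, identified up to null sets, with the metric

$$
\operatorname{dist}(\pi,\pi')=P_{\beta^0}\{\pi(Z,U)\ne\pi'(Z,U)\}.
$$

This space is complete. Indeed, a Cauchy sequence has a subsequence with summable consecutive distances. By the Borel–Cantelli lemma, that subsequence is eventually constant at almost every point, and its limit belongs to $\Pi$.

Let $\varphi_N(\beta,\pi)$ be the probability that the rule selects $X_1$. Coupling the samples gives

$$
|\varphi_N(\beta^0,\pi)-\varphi_N(\beta^0,\pi')|\le N\operatorname{dist}(\pi,\pi').
$$

Hence, for positive integers $k$ and $l$, the set

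$$
\Pi_{kl}=\{\pi\in\Pi:\varphi_N(\beta^0,\pi)\le1-1/k\text{ for all }N\ge l\}
$$

is closed. We show that it has empty interior.

Suppose that $\Pi_{kl}$ contains the open ball of radius $2\alpha$ about $\pi$, for some $\alpha\in(0,1)$, and take $q$ from (A.7). Call a unit *active* if $U_i\le q(Z_i)$. Under $\beta^0$, this has probability $1-\alpha$. Given that a unit is active, $Z_i$ has law $P_{\beta^1}$, and $U_i/q(Z_i)$ is uniform and independent of $Z_i$.

For $\zeta\in[0,1]$, let $\pi^\zeta$ equal $\pi$ on active units and $\zeta$ on the others. If $\zeta>0$, then $\pi^\zeta\in\Pi$ and $\operatorname{dist}(\pi^\zeta,\pi)\le\alpha$, so $\pi^\zeta\in\Pi_{kl}$. The samples under $\pi^\zeta$ and $\pi^0$ can be coupled to agree with probability at least $1-N\zeta$. Letting $\zeta\downarrow0$ for each fixed $N$, we obtain

$$
\varphi_N(\beta^0,\pi^0)\le1-1/k\qquad\text{for all }N\ge l. \tag{A.8}
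$$

Now define the fixed Poisson design $\pi'(z,v)=\pi\{z,q(z)v\}$. The sample under $(\beta^0,\pi^0)$ has the same law as a sample under $(\beta^1,\pi')$ from a population of size $N'\sim\mathrm{Binomial}(N,1-\alpha)$. For a rule with property (i), it follows that

$$
\varphi_N(\beta^0,\pi^0)=E\,\varphi_{N'}(\beta^1,\pi')\to1 .
$$

The same sample also has the law of a sample under $(\beta^1,(1-\alpha)\pi')$ from $N$ units, except that the latter reports inclusion probabilities multiplied by $1-\alpha$. For a rule with property (ii), it follows that

$$
\varphi_N(\beta^0,\pi^0)=\varphi_N\{\beta^1,(1-\alpha)\pi'\}\to1 .
$$

Either conclusion contradicts (A.8).

Thus each $\Pi_{kl}$ is nowhere dense. By Baire's theorem, the designs outside all of these sets are dense in $\Pi$. For each such design, $\limsup_N\varphi_N(\beta^0,\pi)=1$.

*Part (b).* The rule has both properties (i) and (ii). Put

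$$
F(z,\beta)=f^*(y)\exp\{b(x^T\beta)-yx^T\beta\}.
$$

This function is convex in $\beta$, and hence so is $\Phi$. Under $\beta^0$, we have $EF(Z,\beta^0)=1$. If $\beta\ne\beta^0$ is admissible, then $X^T\beta\ne X^T\beta^0$ with positive probability, and (4.1) gives $EF(Z,\beta)=\infty$.

Choose a finite $\rho\in(0,\beta_{\min}]$ such that the closed ball of radius $\rho$ about $\beta^0$ is admissible. We use the compactness argument of Wald (1949) on its boundary sphere. By continuity and monotone convergence, each point of the sphere has a neighbourhood $O$ in the sphere with $E\inf_{\beta\in O}F(Z,\beta)>2$. Finitely many of these neighbourhoods cover the sphere.

Under a fixed Poisson design, the strong law of large numbers shows that the normalized weighted mean of any nonnegative function of $Z$ converges to its expectation, finite or infinite. Thus, with probability tending to one, $\Phi(\beta^0)<2$ and $\Phi>2$ on the whole sphere. By convexity, the set $\{\Phi\le2\}$ then lies in the open ball and contains $\beta^0$. Every model meeting this set contains $s_0$, and $s_0$ itself meets it. The rule therefore selects $s_0$. $\square$

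Finally, the proof of (a) uses the model only through (A.7). For normal regression with unknown variance, compare the null law $N(\theta_0,\sigma^2)$ with the alternative $N\{\theta_0+tx_1,(1-t)\sigma^2\}$. Maximizing over $y$ bounds the likelihood ratio by $(1-t)^{-1/2}\exp\{t/(2\sigma^2)\}$, which tends to 1 as $t\downarrow0$. Hence (A.7) holds, and no scale-blind rule is consistent for all parameter values and all fixed Poisson designs in that model either.
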